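\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LBT}{L_{\mathrm{BT}}}
\newcommand{\LMF}{L_{\mathrm{MF}}}
\newcommand{\Lpath}{L_{\mathrm{path}}}
\newcommand{\gPL}{\gamma_{\mathrm{PL}}}

\title{Beyond the Factor $K-1$:\\ Sharp and Dimension-Free Spectral Bounds\\ for Plackett--Luce Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking of $K$ candidates can reveal much about some score differences and little about others. For the Plackett--Luce model, Goswami (2026) showed that the Fisher information of a complete ranking lies between $1/(K-1)$ and $1$ times a Bradley--Terry graph Laplacian, and left open whether the lower constant can be improved for general $K$.

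We determine the optimal constant for every $K$. It is the minimum of an explicit rational function of one variable and equals $4/K-4(\log K)/K^2+O(K^{-2})$. The same constant is optimal for individual edges, for the operator order, and for the smallest nonzero eigenvalue. For $K\ge4$ it is attained by $K-1$ tied candidates and one weaker candidate.

The Bradley--Terry graph therefore loses a factor linear in $K$. We remove this loss by changing the graph: an explicit reweighting approximates the Fisher operator within a factor of two, for all scores and all $K$. Finally, we give a formula that determines the weakest-direction information up to absolute constants and requires no eigenvalue computation. All results concern Fisher information at the true scores.
\end{abstract}

\section{Introduction}

Listwise preference learning asks an evaluator to order several responses to one prompt. Rankings are costly, so it is useful to know beforehand how well a ranking of a given group will constrain the candidates' relative scores. Under the Plackett--Luce (PL) model \citep{luce,plackett}, the local answer is the Fisher matrix $H_\sigma$. Its smallest nonzero eigenvalue $\gPL$ measures the information in the least constrained direction.

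\paragraph{From pairs to the full ranking.}
\citet{goswami} writes $H_\sigma$ as a graph Laplacian. Each edge weight is the Bradley--Terry information of a pair multiplied by an \emph{exposure coefficient} $\alpha_{ab}\in[1/(K-1),1]$. The main theorem of that paper follows:
\begin{equation}\label{eq:old}
\frac1{K-1}\LBT\preceq H_\sigma\preceq\LBT,
\end{equation}
where $\LBT$ is the Laplacian with all exposures set to one. The paper finds the sharp lower constant $3/4$ for $K=3$ and leaves larger groups open. We address two questions: what is the best constant in \eqref{eq:old}, and must a description of $H_\sigma$ lose accuracy as $K$ grows?

\paragraph{Main results.}
Theorem~\ref{thm:sharp} settles the first question. The best constant is
\begin{equation}\label{eq:cK}
c_K=\min_{1/2\le x\le1}G_{K-2}(x),
\qquad
G_n(x)=\sum_{m=0}^n\frac1{(1+mx)^2}\prod_{j=m+1}^n\frac{jx}{1+jx}.
\end{equation}
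Since $c_K\sim4/K$, no analysis of $\LBT$ can avoid a factor of order $K$. Theorem~\ref{thm:mf} answers the second question with an explicit Laplacian $\LMF$ satisfying
\[
\LMF\preceq H_\sigma\preceq2\LMF
\]
for all scores and all group sizes. Theorem~\ref{thm:path} then eliminates the eigenvalue problem. Up to absolute constants, $1/\gPL$ is a maximum of weighted partial sums of $K-1$ numbers, each obtained by solving one monotone scalar equation.

\paragraph{How the results are proved.}
All three proofs generate the ranking from independent exponential clocks. For the sharp constant, we show that the average weight of the surviving candidates decreases as the ranking proceeds. This allows an arbitrary set of competitors to be replaced by tied ones. The factor of two comes from a differential inequality. The formula for $\gPL$ uses total positivity to compare the Fisher graph with a path. Complete proofs are in the appendices.

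\section{Setup: Exposure and the Exponential Race}
\label{sec:setup}

Fix scores $r\in\R^K$ and a resolution $\sigma>0$, and put $w_a=e^{r_a/\sigma}$. A PL ranking repeatedly selects one of the remaining candidates with probability proportional to its weight. Let $S_i$ be the set remaining at stage $i$, and let $B_{ab}=(e_a-e_b)(e_a-e_b)^\top$. Summing the categorical covariances of the stages gives the factorization of \citet{goswami}:
\begin{equation}\label{eq:factor}
H_\sigma=\sum_{a<b}\alpha_{ab}\kappa_{ab}B_{ab},
\qquad
\LBT=\sum_{a<b}\kappa_{ab}B_{ab},
\end{equation}
where
\[
\kappa_{ab}=\frac{w_aw_b}{\sigma^2(w_a+w_b)^2},
\qquad
\alpha_{ab}=\E\sum_{i:\,a,b\in S_i}\left(\frac{w_a+w_b}{\sum_{j\in S_i}w_j}\right)^2.
\]
We write $\lambda_2$ for the second smallest eigenvalue, $\gPL=\lambda_2(H_\sigma)$, and $h_K=\sum_{m=1}^K1/m$. Each $B_{ab}$ is positive semidefinite, so an inequality between all edge weights of two Laplacians passes to the Loewner order $\preceq$ and to every eigenvalue.

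\paragraph{Exposure as an inverse moment.}
Sorting independent exponential variables $T_j$ with rates $w_j$ produces a PL ranking \citep{yellott}. Fix a pair $a,b$ and rescale time so that $w_a+w_b=1$. The other $n=K-2$ candidates, which we call \emph{competitors}, have rates
\[
x_j=\frac{w_j}{w_a+w_b}.
\]
Let $X_t=\sum_{j\ne a,b}x_j\1\{T_j>t\}$ be their surviving weight. The time $T=\min(T_a,T_b)$ is a unit exponential independent of $X$. A stage with total weight $1+X$ has mean duration $1/(1+X)$, and therefore
\begin{equation}\label{eq:clock}
\alpha_{ab}
=\E\int_0^T\frac{dt}{1+X_t}
=\int_0^\infty e^{-t}\,\E\frac1{1+X_t}\,dt
=\E\frac1{1+X_T}.
\end{equation}

\section{The Sharp Constant: One Weaker Candidate Is the Worst Case}
\label{sec:sharp}

If all $n$ competitors have rate $x$, conditioning on the first selection shows that the exposure is the function $G_n(x)$ in \eqref{eq:cK}. Indeed, both satisfy
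\begin{equation}\label{eq:rec}
G_0=1,\qquad G_m=\bar q_m^{\,2}+(1-\bar q_m)G_{m-1},\qquad \bar q_m=\frac1{1+mx}.
\end{equation}
The difficulty is to rule out a smaller exposure for unequal rates. Let $N$ be the number of competitors surviving at time $T$, and define their conditional average weight by
\[
y_m=\frac1m\E[X_T\mid N=m],\qquad 1\le m\le n.
\]

\begin{lemma}[Survivors become lighter]\label{lem:mono}
For all positive rates, $y_1\le y_2\le\dots\le y_n$.
\end{lemma}

\begin{lemma}[Reduction to tied competitors]\label{lem:tie}
For all positive rates $x_1,\dots,x_n$, there is $x>0$ such that $\alpha_{ab}\ge G_n(x)$.
\end{lemma}

Informally, exposure would be smallest if the average competitor became heavier as the ranking proceeded. Lemma~\ref{lem:mono} says that unequal rates always have the opposite effect.

\begin{theorem}[Sharp spectral sandwich]\label{thm:sharp}
For every $K\ge3$, $r\in\R^K$ and $\sigma>0$,
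\[
c_K\le\alpha_{ab}\le1,\qquad
c_K\LBT\preceq H_\sigma\preceq\LBT,\qquad
c_K\lambda_2(\LBT)\le\gPL\le\lambda_2(\LBT).
\]
Both constants are optimal in each of the three statements. For $K\ge4$, every minimizer $x_K$ in \eqref{eq:cK} lies in $(1/2,1)$, and $\gPL=c_K\lambda_2(\LBT)$ at
\[
r=\bigl(0,\dots,0,\ \sigma\log(1/x_K-1)\bigr).
\]
Moreover,
\begin{equation}\label{eq:size}
\frac4{K+h_K+\frac12}\le c_K\le\frac{4(K-h_K)}{K(K-1)},
\qquad\text{so}\qquad
c_K=\frac4K-\frac{4\log K}{K^2}+O(K^{-2}).
\end{equation}
\end{theorem}

Appendix~\ref{app:sharp} proves the two lemmas and the theorem.

\paragraph{Checks at small group sizes.}
Table~\ref{tab:c} compares $c_K$ with the smallest numerically resolvable ratios $\gPL/\lambda_2(\LBT)$ among the $9{,}696$ instances of \citet{goswami}. Those ratios lie far above $1/(K-1)$, and the theorem accounts for the difference.

\begin{table}[h]
\centering
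\begin{tabular}{ccccc}
\toprule
$K$ & $1/(K-1)$ & $c_K$ & minimizer $x_K$ & smallest reported ratio\\
\midrule
3 & 0.50000 & 0.75000 & 1.00 & 0.750000\\
4 & 0.33333 & 0.61014 & 0.90 & 0.610182\\
5 & 0.25000 & 0.51782 & 0.84 & 0.517919\\
6 & 0.20000 & 0.45140 & 0.80 & 0.451452\\
\bottomrule
\end{tabular}
\caption{The sharp constant, evaluated numerically from \eqref{eq:rec}. No proof uses these rounded values.}
\label{tab:c}
\end{table}

\section{Mean-Field Exposure: A Factor of Two at Every Group Size}
\label{sec:mf}

By Theorem~\ref{thm:sharp}, further progress requires a different comparison graph. We obtain one by replacing $X_t$ in \eqref{eq:clock} with its mean and substituting $u=e^{-t}$.

\begin{definition}[Mean-field Laplacian]
With $x_j=w_j/(w_a+w_b)$, set
\[
\bar\alpha_{ab}=\int_0^1\frac{du}{1+\sum_{j\ne a,b}x_ju^{x_j}},
\qquad
\LMF=\sum_{a<b}\bar\alpha_{ab}\kappa_{ab}B_{ab}.
\]
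\end{definition}

At a fixed time this replacement can be arbitrarily inaccurate. With one competitor of large rate $x$ and $t=1/x$, we have $\E(1+X_t)^{-1}\ge1-1/e$, whereas $(1+\E X_t)^{-1}\le e/x$. Integration over time controls the error.

\begin{theorem}[Dimension-free sandwich]\label{thm:mf}
For every $K\ge2$, $r\in\R^K$ and $\sigma>0$, we have $\bar\alpha_{ab}\le\alpha_{ab}\le2\bar\alpha_{ab}$. Consequently,
\[
\LMF\preceq H_\sigma\preceq2\LMF,
\qquad
\lambda_2(\LMF)\le\gPL\le2\lambda_2(\LMF).
\]
\end{theorem}

\begin{corollary}[Group selection]\label{cor:select}
In any finite family of groups of size $K\ge3$, a maximizer of $\lambda_2(\LMF)$ achieves at least half of the largest $\gPL$. A maximizer of $\lambda_2(\LBT)$ achieves at least the fraction $c_K$, and it cannot be guaranteed any fraction above $h_{K-1}/(K-1)$.
\end{corollary}

Thus selection by $\LBT$ can lose a factor of order $K/\log K$, while selection by $\LMF$ loses at most two. Both statements are proved in Appendix~\ref{app:mf}.

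\section{From Graph to Formula: The Weakest Direction}
\label{sec:path}

Order the candidates so that $r_1\ge\dots\ge r_K$. For $1\le k<K$, define $t_k$ and $\delta_k$ by
\begin{equation}\label{eq:delta}
\sum_{j=1}^K\bigl(1-e^{-w_jt_k}\bigr)=k-\tfrac12,
\qquad
\delta_k=\sum_{b>k}\bigl(1-e^{-w_bt_k}\bigr).
\end{equation}
By time $t_k$, an expected $k-\frac12$ candidates have been selected. Of these, an expected $\delta_k$ come from outside the true top $k$. With $m=\lceil K/2\rceil$, put
\begin{gather*}
\Lpath=\sum_{k=1}^{K-1}\delta_k(1+\delta_k)B_{k,k+1},\\
\mathcal R=\max\left\{
\max_{1\le j<m}\sum_{k=j}^{m-1}\frac{j}{\delta_k(1+\delta_k)},\ \
\max_{m\le j<K}\sum_{k=m}^{j}\frac{K-j}{\delta_k(1+\delta_k)}
\right\},
\end{gather*}
where an empty maximum is zero.

\begin{theorem}[Weakest-direction formula]\label{thm:path}
For every $K\ge2$, $r\in\R^K$ and $\sigma>0$,
\[
2^{-19}\lambda_2(\Lpath)\le\sigma^2\gPL\le2^{10}\lambda_2(\Lpath),
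\qquad
\frac{2^{-21}}{\mathcal R}\le\sigma^2\gPL\le\frac{2^{11}}{\mathcal R}.
\]
\end{theorem}

The boundary below the $k$th best candidate acts as a resistor of size $1/(\delta_k(1+\delta_k))$. A weak direction exists precisely when the resistance separating some top or bottom block from the median, multiplied by the size of that block, is large. This criterion covers both a single large score gap and the accumulated effect of many small ones.

The proof, in Appendix~\ref{app:path}, has three steps. The Fisher edge weights are within a factor of two of the entries of a matrix with nonnegative $2\times2$ minors. The connectivity of such a matrix is determined by its $K-1$ threshold cuts. Finally, the $k$th cut has order $\delta_k$.

\section{Related Work}

\paragraph{PL curvature and comparison graphs.}
The closest work is \citet{goswami}. It supplies the factorization \eqref{eq:factor}, the sandwich \eqref{eq:old}, the sharp constant for $K=3$, the exposure at equal scores, and the idea of selecting groups by connectivity. \citet{hajek} compute the equal-score information and bound estimation error through a co-occurrence Laplacian, with constants that depend on the score range. \citet{khetan} and \citet{seshadri} also give spectral estimation guarantees for bounded scores. Our bounds concern the information in one ranking and hold at every score range.

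\paragraph{Unequal-probability sampling.}
A PL ranking is a successive sample without replacement. The times $t_k$ are half-integer versions of the deterministic times in the asymptotic theory of \citet{rosen}. The first step in our proof of Lemma~\ref{lem:mono} is the argument by which \citet{yu} compares conditional Poisson samples of consecutive sizes. We also need to vary the time, because conditioning on $N$ changes the law of $T$. Replacing a surviving set by its mean is familiar from large-sample calculations for Cox's partial likelihood \citep{efron}. Theorem~\ref{thm:mf} bounds the error of such a replacement uniformly over finite groups.

\paragraph{Total positivity and Hardy inequalities.}
Appendix~\ref{app:path} uses three established tools: the composition formula for totally positive kernels \citep{karlin}, monotone eigenvectors of monotone chains \citep{keilson,salez}, and the Hardy-type estimate for the spectral gap of a path \citep{miclo,chen}. Our contribution there is the reduction from the complete Fisher graph to an explicit path.

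\section{Discussion and Conclusion}

The comparison between PL information and the Bradley--Terry graph loses exactly the factor $1/c_K\sim K/4$ in the worst case. Once the competitors enter the edge weights, even through their mean surviving weight alone, the loss no longer grows with the group.

\paragraph{How the bounds can be used.}
Theorem~\ref{thm:sharp} gives the best uniform guarantee for a calculation based on $\LBT$. For larger groups, $\LMF$ controls every direction within a factor of two, at the cost of one scalar integral per edge. Theorem~\ref{thm:path} identifies which sequences of score configurations have vanishing $\gPL$, and at what rate.

\paragraph{What remains outside these results.}
We do not claim that the factor two is optimal. The constants in Theorem~\ref{thm:path} are large and unoptimized, so that theorem determines orders of magnitude only. We treat complete rankings at the true scores, and prove nothing about finite-sample estimation or the performance of a trained policy.

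\appendix

\section{Proof of the Sharp Sandwich}
\label{app:sharp}

Replacing $(r,\sigma)$ by $(r/\sigma,1)$ preserves the weights and multiplies $H_\sigma$, $\LBT$ and $\LMF$ by $\sigma^2$. In all appendices we therefore take $\sigma=1$ and write $H$ for the Fisher matrix.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $I_j=\1\{T_j>t\}$ and $N_t=\sum_jI_j$, with indices running over the competitors. Given $N_t=m$, the surviving set $S$ has probability proportional to $\prod_{j\in S}o_j$, where $o_j=1/(e^{x_jt}-1)$.

Let $\varepsilon_m$ be the $m$th elementary symmetric polynomial in the $o_j$. Superscripts denote omitted variables, and out-of-range polynomials are zero. Newton's inequalities give $\varepsilon_m^2\ge\varepsilon_{m-1}\varepsilon_{m+1}$, also when variables are omitted. In particular,
\[
\Delta^{ij}_m:=(\varepsilon^{ij}_{m-1})^2-\varepsilon^{ij}_m\varepsilon^{ij}_{m-2}\ge0.
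\]
Put $A_m(t)=\E[X_t\mid N_t=m]/m$ and fix $1\le m<n$.

\emph{Step 1: $A_m(t)\le A_{m+1}(t)$.} We follow \citet{yu}. The quantity $A_m(t)$ is the mean of $x_j$ under the probability vector $\pi_m(j)=o_j\varepsilon^j_{m-1}/(m\varepsilon_m)$. As a function of $j$, the ratio $\pi_{m+1}(j)/\pi_m(j)$ is proportional to $\varepsilon^j_m/\varepsilon^j_{m-1}$. Expanding $\varepsilon^i_m=\varepsilon^{ij}_m+o_j\varepsilon^{ij}_{m-1}$ gives
\[
\varepsilon^i_m\varepsilon^j_{m-1}-\varepsilon^j_m\varepsilon^i_{m-1}=(o_j-o_i)\Delta^{ij}_m,
\]
which is nonnegative when $x_i\ge x_j$. Hence $\pi_{m+1}$ reweights $\pi_m$ by a nondecreasing function of the rate, which cannot decrease the mean rate.

\emph{Step 2: $A_m$ is nonincreasing in $t$.} All covariances in this step are conditional on $N_t=m$. For $i\ne j$, the determinant of the joint probability table of $I_i,I_j$ gives
\[
\Cov(I_i,I_j)=-o_io_j\Delta^{ij}_m/\varepsilon_m^2\le0.
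\]
Also $\psi_j:=-\partial_t\log o_j=x_j/(1-e^{-x_jt})$ is increasing in $x_j$. Differentiating the conditional law, and using that $\sum_jI_j$ is constant, we obtain
\[
mA_m'(t)=-\Cov\Bigl(\sum_jx_jI_j,\sum_j\psi_jI_j\Bigr)
=\sum_{i<j}\Cov(I_i,I_j)(x_i-x_j)(\psi_i-\psi_j)\le0.
\]

\emph{Step 3: averaging over time.} The ratio $\Pr(N_t=m+1)/\Pr(N_t=m)$ equals $\varepsilon_{m+1}/\varepsilon_m$. Its derivative in $o_j$ is $((\varepsilon^j_m)^2-\varepsilon^j_{m+1}\varepsilon^j_{m-1})/\varepsilon_m^2\ge0$, so it is nonincreasing in $t$. The density of $T$ given $N=m$ is proportional to $e^{-t}\Pr(N_t=m)$. Thus $T$ is stochastically smaller given $N=m+1$ than given $N=m$. By Steps 2 and 1,
\[
y_m=\E[A_m(T)\mid N=m]\le\E[A_m(T)\mid N=m+1]\le\E[A_{m+1}(T)\mid N=m+1]=y_{m+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
\emph{Step 1: a telescoping bound.} Put $F_m=\Pr(N\le m)$, $q_0=1$, and $q_m=1/(1+my_m)$. The event $N\le m-1$ occurs when the count $N_t$ drops from $m$ to $m-1$ before $T$. This drop has rate $X_t$, so
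\[
F_{m-1}=\int_0^\infty e^{-t}\,\E[X_t\1\{N_t=m\}]\,dt=my_m\Pr(N=m).
\]
It follows that $\Pr(N=m)=q_mF_m$ and $F_{m-1}=(1-q_m)F_m$. Jensen's inequality in \eqref{eq:clock}, conditional on $N$, yields $\alpha_{ab}\ge\sum_{m=0}^nF_mq_m^2$.

Now take any $x>0$. Since $F_n=1$, we have $G_n=F_0+\sum_{m=1}^n(F_mG_m-F_{m-1}G_{m-1})$. Subtracting this and using \eqref{eq:rec} gives
\begin{align}
\alpha_{ab}-G_n(x)
&\ge\sum_{m=1}^nF_m\bigl[q_m^2+(1-q_m)G_{m-1}-G_m\bigr]\notag\\
&=\sum_{m=1}^nF_m\bigl[(q_m-\bar q_m)^2+(q_m-\bar q_m)\Theta_m(x)\bigr],\label{eq:tele}
\end{align}
where $\Theta_m(x)=2\bar q_m-G_{m-1}(x)$. This telescoping is the performance-difference argument of dynamic programming \citep{kakade}. We will choose one $x$ that makes every summand nonnegative.

\emph{Step 2: the signs of $\Theta_m$.} Let $\beta_j=1-x-jx(2x-1)$. From \eqref{eq:rec},
\begin{equation}\label{eq:theta}
\Theta_1=\bar q_1\beta_0,\qquad
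\Theta_{m+1}-(1-\bar q_m)\Theta_m
=2\bar q_{m+1}-2\bar q_m+\bar q_m^{\,2}
=\bar q_m^{\,2}\bar q_{m+1}\beta_m.
\end{equation}
So $\Theta_m$ is a combination of $\beta_0,\dots,\beta_{m-1}$ with strictly positive coefficients. All $\Theta_m$ are therefore positive for $x\le1/2$ and negative for $x>1$. For $x>1/2$ the $\beta_j$ decrease in $j$, so $\Theta_m<0$ forces $\beta_{m-1}<0$ and then $\beta_m<0$. Hence, for every $x>0$,
\begin{equation}\label{eq:sign}
\Theta_m(x)<0\quad\Longrightarrow\quad\Theta_{m+1}(x)<0.
\end{equation}

\emph{Step 3: the choice of $x$.} Consider the open sets
\begin{align*}
U&=\{x>0:\ x<y_m\text{ and }\Theta_m(x)>0\text{ for some }1\le m\le n\},\\
V&=\{x>0:\ x>y_l\text{ and }\Theta_l(x)<0\text{ for some }1\le l\le n\}.
\end{align*}
The first contains all sufficiently small $x$, and the second all sufficiently large $x$. They are disjoint: if $y_l<x<y_m$, then $l<m$ by Lemma~\ref{lem:mono}, and $\Theta_l(x)<0$ implies $\Theta_m(x)<0$ by \eqref{eq:sign}.

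Since $(0,\infty)$ is connected, some $x$ belongs to neither set. For this $x$ we have $(x-y_m)\Theta_m(x)\ge0$ for all $m$. Because $q_m-\bar q_m$ has the sign of $x-y_m$, the right side of \eqref{eq:tele} is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The inequalities.} Differentiating \eqref{eq:rec} gives $G_m'=\bar q_m'\Theta_m+(1-\bar q_m)G_{m-1}'$. Thus $G_n'$ is a combination of $\Theta_1,\dots,\Theta_n$ with strictly negative coefficients. It is negative on $(0,1/2]$ and positive on $(1,\infty)$, so $c_K=\min_{x>0}G_n(x)$. Lemma~\ref{lem:tie} gives $\alpha_{ab}\ge c_K$, and \eqref{eq:clock} gives $\alpha_{ab}\le1$. The operator and eigenvalue bounds follow from \eqref{eq:factor}.

At $x=1$, \eqref{eq:theta} gives $\Theta_1=0$ and $\Theta_m<0$ for $m\ge2$. Hence $G_n'(1)>0$ when $n\ge2$, and every minimizer then lies in $(1/2,1)$.

\emph{Optimality of $c_K$.} For $0<x<1$, take $w=(1,\dots,1,1/x-1)$. Every pair $\{a,K\}$ has all competitor rates equal to $x$. These pairs thus have exposure $G_n(x)$ and a common value $\kappa_{aK}=\kappa\le1/4$. For $v=e_K-\1/K$,
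\[
\LBT v=K\kappa v,\qquad Hv=K\kappa G_n(x)v.
\]
The remaining nonzero eigenvalues of $\LBT$ equal $(K-1)/4+\kappa\ge K\kappa$. Therefore
\begin{equation}\label{eq:extremal}
\lambda_2(\LBT)=K\kappa,\qquad \gPL\le G_n(x)\lambda_2(\LBT).
\end{equation}
Take $x=x_K$ if $K\ge4$, and let $x\uparrow1$ if $K=3$. This proves optimality for the eigenvalue bound, and hence for the two stronger bounds that imply it.

\emph{Optimality of $1$.} Take $r_a=-as$ and let $s\to\infty$. For each pair, every competitor rate tends to $0$ or $\infty$. So $X_T\to0$ in probability, and every exposure tends to $1$ by \eqref{eq:clock}.

\emph{The size of $c_K$.} The products in \eqref{eq:cK} telescope at $x=1/2$ and $x=1$, giving
\begin{equation}\label{eq:values}
G_{K-2}(1/2)=\frac{4(K-h_K)}{K(K-1)},\qquad G_{K-2}(1)=\frac{h_{K-1}}{K-1}.
\end{equation}
The first value is the upper bound in \eqref{eq:size}. For the lower bound, completing the square in \eqref{eq:rec} gives $G_m\ge G_{m-1}-G_{m-1}^2/4$. The corresponding equality is, after an affine change of variable, the recursion of \citet{moser}. As $g\mapsto g-g^2/4$ increases on $[0,1]$, induction gives $G_m\ge4/z_m$, where
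\[
z_0=4,\qquad z_{m+1}=z_m+1+\frac1{z_m-1}.
\]
Since $z_m\ge m+4$, we conclude that $z_n\le n+4+\sum_{m=0}^{n-1}1/(m+3)=K+h_K+\frac12$.
\end{proof}

\section{Proofs for Mean-Field Exposure and Group Selection}
\label{app:mf}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Put $p_j=e^{-x_jt}$, $\mu(t)=\sum_jx_jp_j$ and $\varphi(t)=\E(1+X_t)^{-1}$. Then
\[
\alpha_{ab}=\int_0^\infty e^{-t}\varphi(t)\,dt,\qquad
\bar\alpha_{ab}=\int_0^\infty\frac{e^{-t}}{1+\mu(t)}\,dt,
\]
and Jensen's inequality gives $\bar\alpha_{ab}\le\alpha_{ab}$.

For the other direction, let $X_t^j$ be $X_t$ with competitor $j$ omitted, and set
\[
\chi_j=\E\left[\frac1{1+X^j_t}-\frac1{1+x_j+X^j_t}\right]\ge0.
\]
Conditioning on whether $j$ survives gives $\varphi=\E(1+x_j+X_t^j)^{-1}+(1-p_j)\chi_j$. Viewing $\varphi$ as a polynomial in the $p_j$, we have $\partial\varphi/\partial p_j=-\chi_j$. Hence $\varphi'=\sum_jx_jp_j\chi_j\ge0$, and
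\[
1=\E\frac{1+X_t}{1+X_t}
=\varphi+\sum_jx_jp_j\bigl(\varphi-(1-p_j)\chi_j\bigr)
\ge(1+\mu)\varphi-\varphi'.
\]
Since $\mu$ is nonincreasing, for every $t$,
\[
\frac{e^{-t}}{1+\mu(t)}\le\int_t^\infty\frac{e^{-s}}{1+\mu(s)}\,ds\le\bar\alpha_{ab}.
\]
Combining the last two displays and using $0\le\varphi\le1$,
\[
\alpha_{ab}\le\int_0^\infty\frac{e^{-t}(1+\varphi'(t))}{1+\mu(t)}\,dt
\le\bar\alpha_{ab}+\bar\alpha_{ab}\int_0^\infty\varphi'(t)\,dt\le2\bar\alpha_{ab}.
\]
Summing over the edges proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
If $\hat S$ maximizes $\lambda_2(\LMF)$ and $S$ is any group in the family, then
\[
\gPL(\hat S)\ge\lambda_2(\LMF(\hat S))\ge\lambda_2(\LMF(S))\ge\gPL(S)/2.
\]
The guarantee $c_K$ follows in the same way from Theorem~\ref{thm:sharp}.

For the last claim, let the first group be the one in \eqref{eq:extremal}, with $x\uparrow1$. Its connectivity $\lambda=\lambda_2(\LBT)$ tends to zero. By \eqref{eq:values}, it has $\gPL\le(h_{K-1}/(K-1)+o(1))\lambda$. Let the second group have scores $r_a=-as$, where $s$ is chosen by continuity to make its connectivity $x\lambda$. Then $s\to\infty$, so its exposures tend to $1$ and it has $\gPL=(1-o(1))\lambda$. Selection by $\lambda_2(\LBT)$ picks the first group.
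\end{proof}

\section{Proof of the Weakest-Direction Formula}
\label{app:path}

Assume $w_1\ge\dots\ge w_K$, and return to clocks with rates $w_j$ and densities $f_j(t)=w_je^{-w_jt}$. Let $Y_t=\sum_{j=1}^Kw_j\1\{T_j>t\}$, with superscripts denoting omitted candidates. Undoing the time change in \eqref{eq:clock}, the Fisher edge weights $W_{ab}=\alpha_{ab}\kappa_{ab}$ are
\begin{equation}\label{eq:W}
W_{ab}=\int_0^\infty f_af_b\,\E\frac1{w_a+w_b+Y^{ab}_t}\,dt
=\E\int_0^{\min(T_a,T_b)}\frac{w_aw_b}{Y_t}\,dt.
\end{equation}
A matrix $M$ is \emph{TP$_2$} if $M_{ab}M_{a'b'}\ge M_{ab'}M_{a'b}$ whenever $a<a'$ and $b<b'$.

\subsection{A totally positive surrogate}

\begin{lemma}\label{lem:gram}
For all $a,b$, including $a=b$, define
\[
M_{ab}=\int_0^\infty f_af_b\,\E\frac1{w_a+w_b+Y_t}\,dt.
\]
Then $M$ is symmetric and TP$_2$, has positive entries, and has row sums in $[1/6,1]$. For $a\ne b$, $W_{ab}/2\le M_{ab}\le W_{ab}$.
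\end{lemma}

\begin{proof}
The last claim follows from $Y_t^{ab}\le Y_t\le Y_t^{ab}+w_a+w_b$. Writing $1/z=\int_0^\infty e^{-sz}ds$ and substituting $u=t+s$ gives
\[
M_{ab}=\int_0^\infty f_a(u)f_b(u)\Gamma(u)\,du,
\qquad
\Gamma(u)=\int_0^u\E e^{-(u-t)Y_t}\,dt>0.
\]
The function $\Gamma$ does not depend on the pair. Consequently $M_{ab}M_{a'b'}-M_{ab'}M_{a'b}$ equals
\[
\iint_{u<u'}\bigl[f_a(u)f_{a'}(u')-f_a(u')f_{a'}(u)\bigr]
\bigl[f_b(u)f_{b'}(u')-f_b(u')f_{b'}(u)\bigr]\Gamma(u)\Gamma(u')\,du\,du'.
\]
For $a<a'$ and $b<b'$, the ratios $f_{a'}/f_a$ and $f_{b'}/f_b$ are nondecreasing, so both brackets are nonnegative.

For the row sums, let $\theta(t)=\E[w_a/(w_a+Y^a_t)]\in(0,1]$. By \eqref{eq:W}, $\sum_{b\ne a}W_{ab}=\int f_a(1-\theta)$. Since $w_a+Y^a_t\le2w_a+Y_t\le3(w_a+Y_t^a)$,
\[
\tfrac13\int f_ae^{-w_at}\theta\,dt\le M_{aa}\le\int f_a\theta\,dt.
\]
The row sum is thus at most $\int f_a=1$. It is at least
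\[
\int f_a\bigl[\tfrac12(1-\theta)+\tfrac13e^{-w_at}\theta\bigr]dt
\ge\tfrac13\int f_ae^{-w_at}\,dt=\tfrac16.\qedhere
\]
\end{proof}

\subsection{Reduction to a path}

\begin{lemma}\label{lem:tp}
Let $M$ be a symmetric TP$_2$ matrix with positive entries and row sums $d_a\in[d,1]$, where $d>0$. Put
\[
L_M=\sum_{a<b}M_{ab}B_{ab},\qquad
D_k=\sum_{a\le k<b}M_{ab},\qquad
L_D=\sum_{k=1}^{K-1}D_k(1+D_k)B_{k,k+1}.
\]
Then $L_M\preceq(4/d)L_D$ and $\lambda_2(L_M)\ge(d/27)\lambda_2(L_D)$.
\end{lemma}

\begin{proof}
Write $M(I,J)$ for the sum of the entries in a block, with intervals denoting sets of integers. For $1\le k\le l<K$, set $C_{kl}=C_{lk}=M([1,k],(l,K])$, so that $C_{kk}=D_k$. If $v,u\in\R^K$ have decrements $g_k=v_k-v_{k+1}$ and $\tilde g_k=u_k-u_{k+1}$, then
\begin{equation}\label{eq:grad}
v^\top L_Mu=\sum_{k,l}C_{kl}g_k\tilde g_l.
\end{equation}

\emph{Upper bound.} Summing TP$_2$ inequalities over ordered blocks shows, for $k\le m\le l$, that
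\begin{align*}
C_{km}C_{ml}-C_{kl}D_m
={}&M([1,k],(m,l])\,M((k,m],(l,K])\\
&-M([1,k],(l,K])\,M((k,m],(m,l])\ \ge0.
\end{align*}
Let $\rho_m=C_{m,m+1}/\sqrt{D_mD_{m+1}}$ for $1\le m\le K-2$, and $\rho_0=\rho_{K-1}=0$. Iterating the last inequality gives
\[
C_{kl}\le\sqrt{D_kD_l}\,\Pi_{kl},\qquad \Pi_{kl}=\Pi_{lk}:=\prod_{m=k}^{l-1}\rho_m\quad(k\le l).
\]

To bound $\rho_m$, put $z=C_{m,m+1}$. Apply TP$_2$ to the row blocks $[1,m]$, $\{m+1\}$ and the column blocks $\{m+1\}$, $(m+1,K]$. This gives
\[
zM_{m+1,m+1}\le(D_m-z)(D_{m+1}-z).
\]
Substituting $M_{m+1,m+1}=d_{m+1}-(D_m-z)-(D_{m+1}-z)$ yields $z(z+d_{m+1})\le D_mD_{m+1}$. Hence $\rho_m^2\le z/(z+d)$. Since $z\le\min(D_m,D_{m+1})$,
\[
1-\rho_m\ge\frac{1-\rho_m^2}2\ge\frac d{2(1+D_l)}\qquad\text{for }l\in\{m,m+1\}.
\]
This also holds trivially for $\rho_0$ and $\rho_{K-1}$, whenever $D_l$ is defined. Therefore, for each $k$,
\[
\sum_l\frac{\Pi_{kl}}{1+D_l}
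\le\frac2d\Bigl[\sum_{l\ge k}\Pi_{kl}(1-\rho_l)+\sum_{l\le k}\Pi_{kl}(1-\rho_{l-1})\Bigr]=\frac4d,
\]
as both sums telescope to $1$. Put $s_k=|g_k|\sqrt{D_k}(1+D_k)$. Using \eqref{eq:grad} and $2s_ks_l\le s_k^2+s_l^2$,
\[
v^\top L_Mv\le\sum_{k,l}\frac{\Pi_{kl}s_ks_l}{(1+D_k)(1+D_l)}
\le\frac4d\sum_k\frac{s_k^2}{1+D_k}=\frac4d\,v^\top L_Dv.
\]

\emph{Lower bound.} Let $\Lambda=\diag(d_a)$, and let $\mu_M$ and $\mu_D$ be the smallest nonzero eigenvalues of $\Lambda^{-1}L_M$ and $\Lambda^{-1}L_D$. Their Rayleigh quotients have denominator $\min_z\sum_ad_a(v_a-z)^2$. As $d\le d_a\le1$, we have $\lambda_2(L_M)\ge d\mu_M$ and $\mu_D\ge\lambda_2(L_D)$. It suffices to prove $\mu_M\ge\mu_D/27$.

We first choose monotone eigenvectors. The decrements are coordinates on the invariant subspace $\{v:\sum_ad_av_a=0\}$. By TP$_2$, the rows of the stochastic matrix $\Lambda^{-1}M$ increase in likelihood-ratio order, so this matrix preserves nonincreasing vectors. Thus $I-\eta\Lambda^{-1}L_M=(1-\eta)I+\eta\Lambda^{-1}M$ has nonnegative entries in decrement coordinates for small $\eta>0$. So does $I-\eta\Lambda^{-1}L_D$, because $\Lambda^{-1}L_D$ is tridiagonal with nonpositive off-diagonal entries in those coordinates. For small $\eta$, their spectral radii on the subspace are $1-\eta\mu_M$ and $1-\eta\mu_D$. Perron--Frobenius now supplies nonzero, nonincreasing $v,u$ in the subspace with
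\[
L_Mv=\mu_M\Lambda v,\qquad L_Du=\mu_D\Lambda u.
\]

Put $Z_k=\sum_{a\le k}d_au_a$. Then $Z_0=Z_K=0$, and $Z_k>0$ for $0<k<K$. Summing the first $l$ coordinates of the equation for $u$ gives $D_l(1+D_l)\tilde g_l=\mu_DZ_l$. Summation by parts and \eqref{eq:grad} then give
\begin{equation}\label{eq:pair}
\mu_M\sum_kg_kZ_k=v^\top L_Mu=\mu_D\sum_kg_k\sum_l\frac{C_{kl}Z_l}{D_l(1+D_l)}.
\end{equation}
Every term is nonnegative. Fix $k$ and retain only the integers $l$ with $|l-k|\le D_k/2$. They all lie in $[1,K-1]$, since $D_k\le\min(k,K-k)$. Their number is at least $\max(1,D_k-1)\ge(1+D_k)/3$. Because the row sums are at most $1$, they satisfy
\[
C_{kl}\ge D_k-|l-k|\ge D_k/2,\qquad D_l\le D_k+|l-k|\le3D_k/2.
\]

They also satisfy $Z_l\ge Z_k/2$. To see this, put $\xi_l=\sum_{a\le l}d_a$. The piecewise linear function through the points $(\xi_l,Z_l)$ has slopes $u_1\ge\dots\ge u_K$, so it is concave, and it vanishes at both endpoints. The point $\xi_k$ is at distance at least $D_k$ from each endpoint, whereas $|\xi_l-\xi_k|\le D_k/2$. Concavity gives the claim.

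The inner sum in \eqref{eq:pair} is therefore at least
\[
\frac{1+D_k}3\cdot\frac{(D_k/2)(Z_k/2)}{\frac94D_k(1+D_k)}=\frac{Z_k}{27}.
\]
Dividing \eqref{eq:pair} by $\sum_kg_kZ_k>0$ finishes the proof.
\end{proof}

\subsection{Evaluating the threshold cuts}

\begin{lemma}\label{lem:cut}
For $1\le k<K$, the cut $Q_k=\sum_{a\le k<b}W_{ab}$ satisfies $\delta_k/22\le Q_k\le4\delta_k$.
\end{lemma}

\begin{proof}
Write $\tau=t_k$ and $\delta=\delta_k$. Call the candidates $a\le k$ \emph{upper} and the others \emph{lower}. Let $Y^+_t$ and $Y^-_t$ be their respective surviving weights. These are independent, with means $\Phi^+=\sum_{a\le k}f_a$ and $\Phi^-=\sum_{b>k}f_b$. By \eqref{eq:delta},
\begin{equation}\label{eq:balance}
\int_0^\tau\Phi^-=\delta,\qquad
\int_\tau^\infty\Phi^+=\sum_{a\le k}e^{-w_a\tau}=\delta+\tfrac12.
\end{equation}

\emph{Upper bound.} By \eqref{eq:W}, with $0/0=0$,
\[
Q_k=\E\int_0^\infty\frac{Y_t^+Y_t^-}{Y_t^++Y_t^-}\,dt.
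\]
The interval $[0,\tau]$ contributes at most $\delta$. The rest contributes at most $\delta+\frac12$, which is at most $3\delta$ when $\delta\ge1/4$.

Suppose $\delta<1/4$. Then $\sum_{a\le k}e^{-w_a\tau}<3/4$, so $w_k\tau>\log(4/3)>1/4$. Also $\tau\Phi^-(\tau)\le\delta$, because $ze^{-z}\le1-e^{-z}$. Bounding the integrand by $Y_t^-\1\{Y_t^+>0\}$, the contribution of $[\tau,\infty)$ is at most
\[
\Phi^-(\tau)\int_\tau^\infty\sum_{a\le k}e^{-w_at}\,dt\le\frac\delta\tau\cdot\frac3{4w_k}\le3\delta.
\]

\emph{Lower bound.} For $a\le k<b$, the probability that $b$ is ranked immediately before $a$ equals
\[
\int_0^\infty f_af_b\,\E\frac1{w_a+Y_t^{ab}}\,dt\le2W_{ab},
\]
where the inequality uses $w_b\le w_a$. Let $\nu$ count the positions at which a lower candidate is immediately followed by an upper one. Then $\E\nu\le2Q_k$, and it suffices to show $\E\nu\ge\delta/11$. We use the fact that if independent events have probabilities summing to at least $z$, then one of them occurs with probability at least $1-e^{-z}$.

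If $\delta\le2$, observe that $\nu\ge1$ whenever some lower clock rings before $\tau$ and some upper clock rings after $\tau$. By \eqref{eq:balance} and concavity of $1-e^{-\delta}$,
\[
\E\nu\ge(1-e^{-\delta})(1-e^{-1/2})\ge\frac\delta2(1-e^{-2})(1-e^{-1/2})\ge\frac\delta6.
\]

Now let $\delta>2$. The ratio $\Phi^+/\Phi^-$ is nonincreasing, since $e^{w_kt}\Phi^+$ is nonincreasing and $e^{w_kt}\Phi^-$ is nondecreasing. So either $\Phi^-\le\Phi^+$ throughout $[0,\tau]$, or $\Phi^+\le\Phi^-$ throughout $[\tau,\infty)$. In both cases \eqref{eq:balance} gives $\int_0^\infty\min(\Phi^+,\Phi^-)\ge\delta$.

Choose $2\lfloor\delta/2\rfloor$ consecutive time intervals, on each of which this minimum has integral $1$, and group them into consecutive pairs. For each pair, with probability at least $(1-e^{-1})^2$, a lower clock rings in the first interval and an upper clock rings in the second. This produces an adjacency counted by $\nu$ inside that pair of intervals. Different pairs produce different adjacencies, so
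\[
\E\nu\ge\lfloor\delta/2\rfloor(1-e^{-1})^2\ge\frac\delta4(1-e^{-1})^2\ge\frac\delta{11}.\qedhere
\]
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Take $M$ from Lemma~\ref{lem:gram}, so that $L_M\preceq H\preceq2L_M$. By Lemma~\ref{lem:cut}, its cuts satisfy $\delta_k/44\le D_k\le4\delta_k$. Hence $44^{-2}\Lpath\preceq L_D\preceq16\Lpath$. Lemma~\ref{lem:tp} with $d=1/6$ gives
\[
\frac{\lambda_2(\Lpath)}{162\cdot44^2}\le\gPL\le768\,\lambda_2(\Lpath).
\]
Since $162\cdot44^2<2^{19}$ and $768<2^{10}$, this proves the first claim.

For the second, we use Theorem~1.2 of \citet{chen}, specialized to the uniform stationary distribution and with the rates rescaled. It states that for positive $\omega_1,\dots,\omega_{K-1}$ and $m=\lceil K/2\rceil$,
\[
\frac1{4\ell}\le\lambda_2\Bigl(\sum_k\omega_kB_{k,k+1}\Bigr)\le\frac2\ell,
\qquad
\ell=\max\left\{\max_{1\le j<m}\sum_{k=j}^{m-1}\frac j{\omega_k},\ \max_{m\le j<K}\sum_{k=m}^j\frac{K-j}{\omega_k}\right\}.
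\]
Taking $\omega_k=\delta_k(1+\delta_k)$ gives $\ell=\mathcal R$ and completes the proof.
\end{proof}

\end{document}
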